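# Dense targets, $L_2$ vs. $L_1$ regularization, and hull invariance: a tight converse for Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng (2004) showed that $L_1$ regularized logistic regression can cope with $n$ irrelevant features using $O(\log n)$ examples, whereas rotationally invariant algorithms need $\Omega(n)$ in the worst case. We determine how far the comparison can go in the other direction, for centered Gaussian inputs with arbitrary covariance and labels given by a logistic, or any other odd monotone, link. On every such problem, the misclassification error that any rotationally invariant algorithm reaches with $m$ examples is reached, up to any fixed $\epsilon$, by tuned $L_1$ regularized logistic regression with $O(m^{1/3}n^{2/3})$ examples, plus a small cost for tuning. The rate is tight. It is needed in the worst case by every algorithm that ignores features lying inside the symmetric convex hull of the others, on problems that $L_2$ regularization learns from $m$ examples. We also show that $O(\sqrt{mn})$ features always suffice to match the invariant algorithm, and that this too is tight. Without a distributional assumption, the gap can be linear in $n$.

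## 1. Introduction

We study binary classification with $n$ features, and ask how much can be lost by choosing $L_1$ regularization when $L_2$ regularization would have been the right choice.

The opposite mistake is well understood. Ng (2004) proved that $L_1$ regularized logistic regression has sample complexity logarithmic in $n$ for sparse targets with bounded weights and inputs. He also proved that every rotationally invariant algorithm can be forced to use $\Omega(n)$ examples by a target that depends on one feature. That class includes $L_2$ regularized logistic regression, SVMs with the usual kernels, and backpropagation from a Gaussian initialization. The lower bound has since been extended in several directions (Warmuth et al., 2021; Li et al., 2021; Ghosh et al., 2026). Such results support the advice to "bet on sparsity" (Friedman et al., 2004).

The bet can be lost. Additive updates can beat multiplicative ones on dense targets (Kivinen & Warmuth, 1997). Selective methods can be poor when there are many weak features (Helmbold & Long, 2012; Shen & Xiu, 2026). Sparse interpolation can converge exponentially more slowly than minimum $L_2$ norm interpolation, even with Gaussian inputs (Chatterji & Long, 2022). These results exhibit gaps, but do not say how large a gap is possible. Comparisons valid problem by problem are known between some pairs of rotationally invariant methods (Dhillon et al., 2013; Wu et al., 2025). We know of none between $L_1$ regularization and the invariant class.

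In this paper we give a tight comparison of this kind, for centered Gaussian inputs, odd monotone links, and misclassification error at a fixed accuracy. Whatever a rotationally invariant algorithm achieves with $m$ examples, $L_1$ regularization achieves with order $m^{1/3}n^{2/3}$. Nothing is assumed about sparsity or the shape of the covariance, and the invariant algorithm may be designed for the problem at hand. We also show that a linear classifier on $O(\sqrt{mn})$ features does as well. So a Gaussian problem that an invariant algorithm learns from $o(n)$ examples is necessarily sparse, in the sense that $o(n)$ features suffice to approximate its target.

We then show that both rates are optimal. As in Ng's theorem, the lower bound on the number of examples follows from an invariance, which we call *hull invariance*. It is shared by the Lasso, $L_1$ SVMs and several greedy methods. In this setting, therefore, rotational invariance can turn $\log n$ examples into $n$, while $L_1$ regularization can turn $O(1)$ examples into $n^{2/3}$, and no more.

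## 2. Preliminaries

Examples $(x,y)\in\mathbb R^n\times\{-1,1\}$ are drawn i.i.d. We write $|\cdot|$ for the Euclidean norm and $N$ for a standard normal variable, and we set $\operatorname{sign}(0)=1$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

In a **Gaussian problem**,
$$x\sim\mathcal N(0,\Sigma),\qquad \mathrm E[y\mid x]=\varphi(\theta^{*T}x),\qquad \theta^{*T}\Sigma\theta^*=1,$$
where $\Sigma$ is any positive semidefinite matrix and $\varphi:\mathbb R\to[-1,1]$ is odd and nondecreasing. Taking $\varphi(t)=\tanh(st/2)$ gives the logistic model with signal strength $s$. Noiseless threshold labels and uniformly flipped threshold labels are also included.

Logistic regression minimizes
$$\sum_i\log\bigl(1+\exp(-y^{(i)}\theta^Tx^{(i)})\bigr).\tag{1}$$
Its $L_2$ regularized version adds $\alpha|\theta|^2$, with $\alpha>0$. Its $L_1$ regularized version imposes $\|\theta\|_1\le B$. In the latter we break ties by least $L_1$ norm, and then by least $L_2$ norm.

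Let $\operatorname{err}(\theta)$ be the misclassification probability of $\operatorname{sign}(\theta^Tx)$. For an algorithm $L$, let $L[S](x)$ be its prediction at $x$ after training on $S$, and let $\operatorname{err}_m(L)$ be its expected error with $m$ examples. Following Ng (2004), $L$ is **rotationally invariant** if applying one rotation to all training inputs and to $x$ leaves the distribution of $L[S](x)$ unchanged.

It is convenient to whiten. Write $x=\Sigma^{1/2}z$ with $z\sim\mathcal N(0,I)$, and let $f=\Sigma^{1/2}\theta^*$, a unit vector. If $\Sigma^{1/2}\theta$ makes angle $a$ with $f$, then $\operatorname{err}(\theta)$ equals
$$\Gamma(a)=\tfrac12-\tfrac12\,\mathrm E\bigl[\varphi(N)\,(2\Phi(N\cot a)-1)\bigr],$$
where $\Phi$ is the normal distribution function. A constant classifier has error $1/2$. We will use two facts.

- **(G1)** $\Gamma$ is nondecreasing, and $\Gamma(\pi/2)=1/2$. It is $(1/\pi)$-Lipschitz, because halfspaces at angle $a$ disagree with probability $a/\pi$.
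- **(G2)** If a prediction depends on $z$ only through its orthogonal projection $\Pi z$ onto a subspace, its error is at least $\Gamma(\arccos|\Pi f|)$. Indeed, $\mathrm E[y\mid\Pi z]$ is an odd nondecreasing function of $(\Pi f)^Tz$, so the sign of the latter is an optimal prediction.

## 3. $L_1$ regularization against rotationally invariant algorithms

We use Ng's hold-out procedure, with a two-sided grid because the scale of $\Sigma$ is arbitrary. Given $M$ examples and an integer $J$:

1. Divide the examples into two halves.
2. For each $B\in\{0\}\cup\{2^j:-J\le j\le J\}$, minimize (1) on the first half subject to $\|\theta\|_1\le B$.
3. Return the candidate $\hat\theta$ that makes the fewest mistakes on the second half.

**Theorem 3.1:** *Let $0<\epsilon,\delta<1/2$ and $m\ge1$. Consider any Gaussian problem. Let the nonzero eigenvalues of $\Sigma$ lie in $[1/R,R]$, and let $J\ge C\log(nR/\epsilon)$. If*
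$$M\ \ge\ \mathrm{poly}(1/\epsilon)\cdot\bigl(m^{1/3}n^{2/3}+\log(J/\delta)\bigr),$$
*then with probability at least $1-\delta$,*
$$\operatorname{err}(\hat\theta)\le\operatorname{err}_m(L)+\epsilon\quad\text{for every rotationally invariant }L.$$

The polynomial is universal. The quantity $R$ serves only to make the grid long enough, and it enters the sample size through $\log\log R$.

**Theorem 3.2:** *Let $0<\epsilon<1/2$ and $m\ge1$. In every Gaussian problem there is a $\theta$ with at most $C\epsilon^{-4}\sqrt{mn}$ nonzero coordinates such that $\operatorname{err}(\theta)\le\operatorname{err}_m(L)+\epsilon$ for every rotationally invariant $L$.*

Both theorems rest on a limit to what an invariant algorithm can learn. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma$, and let $k\ge1$ be an integer. If $\operatorname{rank}\Sigma\le k$, put $\lambda_*=0$. Otherwise define $\lambda_*>0$ by
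$$\sum_i\min\{\lambda_i^2/\lambda_*^2,\ 1\}=k.\tag{2}$$
Let $P$ project onto the eigenvectors with $\lambda_i>\lambda_*$, and let $a_*=\arccos|Pf|$. In both cases,
$$\operatorname{rank}P\le k,\qquad \sum_{\lambda_i\le\lambda_*}\lambda_i^2\le k\lambda_*^2.\tag{3}$$

**Lemma 3.3:** *In every Gaussian problem, every rotationally invariant $L$ satisfies*
$$\operatorname{err}_m(L)\ \ge\ \Gamma(a_*)-C(m/k)^{1/4}.$$

So when $k$ is a large multiple of $m$, an invariant algorithm can make almost no use of the part of the target below the cutoff $\lambda_*$. For $\Sigma=I$ and $k<n$ we have $P=0$, which recovers the linear lower bound for isotropic inputs.

The proofs are in Appendices A–C, but the exponent has a short informal explanation. The part of the target above the cutoff has a weight vector with squared $L_1$ norm $O(n/\lambda_*)$. Remove the range of $P$ from each feature. By (3), all but $K$ features are then left with variance at most $\lambda_*\sqrt{k/K}$. The $K$ exceptional features cost about $K$ examples, and the rest cost about $n\sqrt{k/K}$. These costs balance at $K=k^{1/3}n^{2/3}$.

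The device of splitting a covariance into a head and a tail comes from work on benign overfitting (Bartlett et al., 2020; Koehler et al., 2021).

## 4. Hull invariance and $L_2$ regularization

The $L_1$ norm is preserved by only finitely many linear maps of $\mathbb R^n$. The invariance that matters here is of another kind, and relates problems of different dimensions.

**Definition 4.1:** A learning algorithm, defined for all input dimensions, is **hull invariant** if the following holds for every $S$, every $x$, and every vector $q$ with $\|q\|_1<1$. Appending the feature $x\mapsto q^Tx$ to all training inputs and to the test input leaves the distribution of the prediction unchanged.

**Proposition 4.2:** *$L_1$ regularized logistic regression is hull invariant, both for fixed $B$ and with the hold-out procedure of Section 3.*

**Proof.** Suppose the appended feature has weight $s\ne0$. Replacing $(\theta,s)$ by $(\theta+sq,0)$ preserves every score and strictly decreases the $L_1$ norm. So the selected minimizer has $s=0$, and it is the minimizer selected in the original problem. All candidates then make the same predictions as before, and the hold-out step chooses the same one. $\square$

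Other hull invariant algorithms include:

- The Lasso, $L_1$ SVMs and basis pursuit, by the same proof and with the same tie-breaking.
- Greedy methods that choose a feature having the largest absolute inner product with a residual or weight vector, and stop if all these products vanish. The appended feature is never chosen. Examples are forward stagewise regression and boosting with the features as base hypotheses.

Algorithms outside the class include $L_2$ regularization, the elastic net, decision trees, and the Lasso run on standardized features.

**Theorem 4.3:** *For each $0<\epsilon<1/4$ there is a $c_\epsilon>0$ with the following property. Let $1\le m\le c_\epsilon n$, let*
$$M\le c_\epsilon\,m^{1/3}n^{2/3},$$
*and let $L$ be hull invariant. Then there is a Gaussian problem in $\mathbb R^n$, with noiseless labels, such that:*

*(i) With probability at least $1-\epsilon$ over $m$ examples, $L_2$ regularized logistic regression has error at most $\epsilon$, simultaneously for all $\alpha>0$.*

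*(ii) $\operatorname{err}_M(L)\ge1/2-\epsilon$.*

The problem has $R\le n$, so Theorem 3.1 is tight in both $m$ and $n$ for fixed $\epsilon$. At $m=1$, $L_2$ regularization succeeds from a single example, while $L_1$ regularization is near chance with order $n^{2/3}$ examples.

The same analysis shows that Theorem 3.2 is tight.

**Theorem 4.4:** *For each $0<\epsilon<1/4$ there is a $c_\epsilon>0$ with the following property. For $1\le m\le c_\epsilon n$, there is a Gaussian problem with features of equal variance and labels $y=\operatorname{sign}(\sum_jx_j)$ on which (i) holds, and on which every classifier that depends on at most $c_\epsilon\sqrt{mn}$ features has error at least $1/2-\epsilon$.*

The proofs are in Appendix D. Both use a spiked covariance, for which Muthukumar et al. (2021) showed that classification can succeed when regression does not. The example in Theorem 4.4 is in the spirit of Helmbold and Long (2012) and Chatterji and Long (2022). The new point is that, by Theorem 3.2, no Gaussian example is worse.

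**Remark.** In the problem behind Theorem 4.3, a single feature determines the label. This does not conflict with Ng's logarithmic bound, because that feature has small variance and needs a polynomially large weight. The problem thus relies on unequal scales, which standardization would remove. Theorem 4.4 shows that rescaling cannot remove the polynomial gap. However the features are rescaled, an $L_1$ regularized fit to $M$ examples has a solution with at most $M$ nonzero weights, and that solution fails until $M=\Omega(\sqrt{mn})$.

## 5. An example with non-Gaussian inputs

Theorem 3.1 needs some distributional assumption. Call an algorithm **duplication invariant** if appending a copy of a feature never changes the distribution of its predictions. Greedy decision trees and forward selection have this property when ties go to the lowest index.

**Proposition 5.1:** *Let $n=3d$, $0<\epsilon\le1/16$ and $M\le n/(48\epsilon)$, and let $L$ be duplication invariant. There is a distribution on $\{-1,0,1\}^n$, with $y=\operatorname{sign}(\sum_jx_j)$, on which $\operatorname{err}_M(L)\ge2\epsilon$. On this distribution, $L_2$ regularized logistic regression with $m$ examples has zero error for all $\alpha>0$, with probability at least $1-2^{-m}$.*

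**Proof.** Choose $s\in\{-1,1\}^d$. Give probability $1-8\epsilon$ to the all-ones vector $p_0$. For $1\le i\le d$, give probability $8\epsilon/d$ to the point $p_i$ whose coordinates $i,\ d+i,\ 2d+i$ are $1,-1,s_i$ and whose other coordinates vanish. Its label is $s_i$.

Any two examples satisfy $yy'x^Tx'\ge0$, strictly if one of them is $p_0$. The $L_2$ regularized solution is a combination of the vectors $y^{(i)}x^{(i)}$ with positive coefficients. It therefore has zero error once $p_0$ has been seen.

Feature $2d+i$ is a copy of feature $i$ or of feature $d+i$. So $L$ behaves as though it saw only the first $2d$ features, which do not involve $s$. Each $p_i$ is absent from the sample with probability at least $1/2$. For uniformly random $s$, an absent point is misclassified with probability $1/2$. The error averaged over $s$ is thus at least $2\epsilon$. $\square$

$L_1$ regularization also fails here, under any tie-breaking. Suppose the sample contains some $p_i$ with $i\ge1$. If a feature of an absent point has nonzero weight, moving the absolute value of that weight to feature $2d+i$ strictly lowers (1) without increasing the norm. So every absent point gets score zero, and is misclassified when all $s_j=-1$.

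## Appendix A: Proof of Lemma 3.3

In the appendices we freely use Gaussian concentration, Bernstein's inequality, nets, symmetrization and contraction (see Vershynin, 2018). We also need the quadratic case of a theorem of Kosov (2018). If $Q$ is a nonconstant polynomial of degree at most two in a Gaussian vector of any dimension, then for every real $\Delta$,
$$d_{\rm TV}(Q,\ Q+\Delta)\le C\left(\frac{|\Delta|}{\sqrt{\operatorname{Var}Q}}\right)^{1/2}.\tag{4}$$

Put $\kappa=(m/k)^{1/4}$. We may assume that $\kappa$ is below a small absolute constant, since otherwise the bound is trivial. If $Pf=f$, then $\Gamma(a_*)$ is the Bayes error and there is nothing to prove. So assume $Pf\ne f$. Since $f$ lies in the range of $\Sigma$, this implies $\lambda_*>0$, and hence $n>k>m+1$. Let
$$v=\frac{(I-P)f}{|(I-P)f|},\qquad\text{so that}\quad |\Sigma v|\le\lambda_*,\quad f^Tv=\sin a_*.$$

Let $Z$ be the $m\times n$ matrix of whitened training inputs. Two lists of $m+1<n$ vectors with the same Gram matrix differ by a rotation. So, given $S$, the distribution of $L[S](x)$ depends on the test point only through its inner products with the training inputs and its squared length. These are
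$$Z\Sigma z\qquad\text{and}\qquad z^T\Sigma z.\tag{5}$$
We will find a direction close to $v$ that has no effect on the first quantity and little effect on the second.

**The inner products.** Let $D$ have the eigenvectors of $\Sigma$ and the eigenvalues $D_i=\min\{\lambda_i^2/\lambda_*^2,1\}$, and let $W=ZDZ^T$. For a unit vector $p\in\mathbb R^m$, the variable $p^TWp$ is distributed as $\sum_iD_iN_i^2$ with independent standard normals $N_i$. Here $0\le D_i\le1$ and $\sum_iD_i=k$. Bernstein's inequality and a $1/4$-net give $W\succeq(k/2)I$, except with probability $2\cdot9^me^{-ck}\le C\kappa$.

Let $b=Z\Sigma v$. Since $\mathrm E|b|^2\le m\lambda_*^2$, we have $|b|^2\le\kappa^2k\lambda_*^2$ except with probability $\kappa^2$. Fix $Z$ with both properties, and fix the training labels. With $\Sigma^+$ the pseudoinverse, define
$$h=\Sigma^+DZ^TW^{-1}b.$$
Then $Z\Sigma h=b$. From $(\Sigma^+D)^2\preceq D/\lambda_*^2$ and $D^2\preceq D$ we get
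$$\max\{\lambda_*^2|h|^2,\ |\Sigma h|^2\}\le b^TW^{-1}b\le2\kappa^2\lambda_*^2.$$
The unit vector $g=(v-h)/|v-h|$ therefore satisfies
$$Z\Sigma g=0,\qquad|\Sigma g|\le2\lambda_*,\qquad\angle(g,v)\le C\kappa.\tag{6}$$

**The length.** Write the test point as $z=z_0+tg$ with $z_0\perp g$. Then $Z\Sigma z=Z\Sigma z_0$. Also $z^T\Sigma z=Q+\Delta$, where
$$Q=z_0^T\Sigma z_0,\qquad\Delta=2t\,g^T\Sigma z_0+t^2g^T\Sigma g.$$
By (6), $\mathrm E|\Delta|\le6\lambda_*$.

Condition on $t$, $Z\Sigma z_0$, $f^Tz_0$ and $g^T\Sigma z_0$, which are $m+3$ linear functionals of $z$. This fixes $\Delta$, the first quantity in (5), and the distribution of the test label. The vector $z$ is now a standard Gaussian on an affine subspace of codimension at most $m+3$. The quadratic part of $Q$ is the compression of $\Sigma$ to the parallel linear subspace. The variance of $Q$ is at least twice the squared Frobenius norm of this compression. By eigenvalue interlacing and (2),
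$$\operatorname{Var}Q\ \ge\ 2\sum_{i>m+3}\lambda_i^2\ \ge\ 2(k-m-3)\lambda_*^2\ \ge\ k\lambda_*^2.$$
Apply (4) and average over the conditioning. Replacing $z^T\Sigma z$ by $Q$ in (5) changes the error probability by at most $Ck^{-1/4}\le C\kappa$.

After the replacement, the prediction depends only on $z_0$. By (G2), its error is at least $\Gamma(\arcsin|f^Tg|)$. By (6), $\arcsin|f^Tg|\ge a_*-C\kappa$. The lemma follows from (G1), after allowing for the excluded training sets, which have probability at most $C\kappa$. $\square$

## Appendix B: Proof of Theorem 3.1

Take $k=\lceil Cm/\epsilon^4\rceil$, so that Lemma 3.3 gives
$$\operatorname{err}_m(L)\ge\Gamma(a_*)-\epsilon/2\tag{7}$$
for every rotationally invariant $L$. We show that, with probability at least $1-\delta/2$, some candidate in Step 2 has error at most $\Gamma(a_*)+\epsilon/2$. By Hoeffding's inequality over the $2J+2$ candidates, Step 3 loses at most a further $\epsilon$ with probability at least $1-\delta/2$. Halving $\epsilon$ then gives the theorem.

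If $\Gamma(a_*)\ge(1-\epsilon)/2$, the candidate with $B=0$ suffices. Assume otherwise, and put
$$\beta=\mathrm E[N\varphi(N)],\qquad\mu=\beta\cos a_*.$$
By (G1), $\cos a_*\ge\epsilon$. The Bayes error $(1-\mathrm E|\varphi(N)|)/2$ is at most $\Gamma(a_*)$, so $\mathrm E|\varphi(N)|\ge\epsilon$. Since $|\varphi(N)|$ is nondecreasing in $|N|$, we have $\beta\ge\mathrm E|N|\cdot\mathrm E|\varphi(N)|$. Hence
$$\epsilon/2\le\beta\le\sqrt{2/\pi},\qquad\mu\ge\epsilon^2/2.\tag{8}$$
Set $\eta=c\epsilon^7$, with $c$ small.

**A comparison vector.** Let $\psi(s)=\log(2\cosh(s/2))$. In terms of $u=\Sigma^{1/2}\theta$, the loss on one example is $\psi(u^Tz)-yu^Tz/2$. Its expectation is
$$\ell(u)=\mathrm E\,\psi(|u|N)-\beta\,u^Tf/2.$$
Along the direction of $Pf$, at length $r\ge0$, this equals
$$H(r)=\mathrm E\,\psi(rN)-\frac{\mu r}2=\frac r2\Bigl(\sqrt{2/\pi}-\mu\Bigr)+\mathrm E\log\bigl(1+e^{-r|N|}\bigr).$$
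In the last expression, the first term is nondecreasing and the second lies in $[0,1/r]$. So some $r^\circ\le1/\eta$ has $H(r^\circ)\le\inf H+\eta$. Let $u^\circ=r^\circ Pf/|Pf|$.

Let $\lambda^+$ be the smallest eigenvalue above $\lambda_*$. Then $u^\circ=\Sigma^{1/2}\theta^\circ$ for a vector $\theta^\circ$ with
$$\|\theta^\circ\|_1\le\sqrt n\,|\theta^\circ|\le B_0:=\eta^{-1}\sqrt{n/\lambda^+}.$$
By the assumption on $J$, the grid contains some $B\in[B_0,2B_0]$. Fix this $B$, put $\rho=\eta^{-2}$, and define
$$U=\{\Sigma^{1/2}\theta:\ \|\theta\|_1\le B,\ |\Sigma^{1/2}\theta|\le\rho\},\qquad w=\mathrm E\sup_{u\in U}u^Tz.$$

**The width of $U$.** We claim that
$$w^2\le C\rho^2\,k^{1/3}n^{2/3}.\tag{9}$$
If $\lambda_*=0$, then $w^2\le\rho^2\operatorname{rank}\Sigma\le\rho^2\min\{k,n\}$, and (9) follows.

Suppose $\lambda_*>0$, so that $k<n$. To avoid a logarithmic factor, we measure the distance from $z$ to an intersection of slabs, a device from discrepancy theory (see Rothvoss, 2017). Let $b_j$ be the $j$th column of $(I-P)\Sigma^{1/2}$. The numbers $|b_j|^2$ form the diagonal of $(I-P)\Sigma$, so (3) gives $\sum_j|b_j|^4\le k\lambda_*^2$. Put
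$$\sigma^2=\lambda_*(k/n)^{1/3},\qquad A=\{z:\ |b_j^Tz|\le\sigma\text{ for all }j\}.$$
Šidák's (1967) inequality states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Also, $\Pr(|N|\le s)\ge\exp(-C/s^4)$ for all $s>0$. Thus
$$\Pr(z\in A)\ge\exp(-Ck\lambda_*^2/\sigma^4)=\exp(-Ck^{1/3}n^{2/3}).$$
The distance to $A$ is 1-Lipschitz, so Gaussian concentration gives $\Pr(z\in A)\le\exp(-(\mathrm E\operatorname{dist}(z,A))^2/2)$. Therefore $(\mathrm E\operatorname{dist}(z,A))^2\le Ck^{1/3}n^{2/3}$.

Let $z'$ be the point of $A$ nearest to $z$. For $u=\Sigma^{1/2}\theta\in U$,
$$u^Tz=u^TPz+\sum_j\theta_jb_j^Tz'+u^T(I-P)(z-z')\le\rho|Pz|+B\sigma+\rho\operatorname{dist}(z,A).$$
Here $\mathrm E|Pz|\le\sqrt k$ and $B^2\sigma^2\le4\eta^{-2}k^{1/3}n^{2/3}$. This proves (9).

**Uniform convergence on $U$.** Let $\hat\ell$ be the average loss on the first half of the sample. With probability at least $1-\delta/2$,
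$$\sup_{u\in U}|\hat\ell(u)-\ell(u)|\le\frac{C\bigl(w+\rho\sqrt{\log(1/\delta)}\bigr)}{\sqrt M}.\tag{10}$$
To see this, treat the two terms of the loss separately.

The function $\psi$ is $\frac12$-Lipschitz. By symmetrization and contraction, its term has expected uniform deviation at most $Cw/\sqrt M$. That deviation is a $(C\rho/\sqrt M)$-Lipschitz function of the Gaussian inputs, so it concentrates as required.

For the linear term, write $yz=(yf^Tz)f+y(I-ff^T)z$. The scalar $yf^Tz$ is sub-Gaussian with mean $\beta$. The vector $y(I-ff^T)z$ is a standard Gaussian on $f^\perp$. By Jensen's inequality, the supremum over $U$ of the inner product with its sample average has mean at most $Cw/\sqrt M$. Gaussian concentration completes the proof of (10).

By (9) and the assumption on $M$, the right side of (10) is at most $\eta$.

**The direction of the solution.** Let $\hat u$ be the whitened candidate for this $B$. If $|\hat u|\le\rho$, put $u=\hat u$. Otherwise let $u$ be the point of norm $\rho$ on the segment from $u^\circ$ to $\hat u$. In that case $\angle(u,\hat u)\le\arcsin\eta$, because $|u^\circ|\le\eta\rho$.

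In both cases $u\in U$, and convexity gives $\hat\ell(u)\le\hat\ell(u^\circ)$. By (10),
$$\ell(u)\le\inf H+3\eta.\tag{11}$$
Since $\log2\le\psi(s)\le\log2+s^2/8$, we have
$$\inf H\le H(2\mu)\le\log2-\mu^2/2,\qquad\ell(u)\ge\log2-|u|/2.$$
So $|u|\ge\mu^2-6\eta\ge\epsilon^4/8$. Let $a=\angle(u,f)$. Then
$$\ell(u)=H(|u|)+\beta|u|(\cos a_*-\cos a)/2,$$
and (8) and (11) give $\cos a_*-\cos a\le96\eta/\epsilon^5$. If $a\ge a_*$, the left side is at least $2(a-a_*)^2/\pi^2$. For small enough $c$, it follows that $\angle(\hat u,f)\le a_*+\epsilon$. By (G1), this candidate has error at most $\Gamma(a_*)+\epsilon/2$. $\square$

## Appendix C: Proof of Theorem 3.2

Choose $k$ as in (7). If $Pf=0$, take $\theta=0$. If $\lambda_*=0$, at most $\min\{k,n\}\le\sqrt{kn}$ features span all the others, and they attain the Bayes error.

Otherwise let $u=Pf/|Pf|$ and $\nu=\epsilon^2\lambda_*/3$. We use determinantal sampling, as in column subset selection (see Dereziński et al., 2020). Draw a set $T$ of features with probability proportional to $\nu^{-|T|}\det\Sigma_{TT}$. Let $V_T$ be the span of the corresponding columns of $\Sigma^{1/2}$. By the Cauchy–Binet formula, for all $s$,
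$$\det(I+\Sigma/\nu+s\,uu^T)=\sum_T\nu^{-|T|}\det\Sigma_{TT}\,\bigl(1+s\operatorname{dist}(u,V_T)^2\bigr).$$
Comparing coefficients of $s$ gives
$$\mathrm E\operatorname{dist}(u,V_T)^2=u^T(I+\Sigma/\nu)^{-1}u\le\nu/\lambda_*=\epsilon^2/3.$$
Setting $s=0$ and taking the logarithmic derivative in $\nu$ gives
$$\mathrm E|T|=\sum_i\frac{\lambda_i}{\lambda_i+\nu}\le\frac3{\epsilon^2}\sum_i\min\{\lambda_i/\lambda_*,1\}\le\frac3{\epsilon^2}\sqrt{kn},$$
where the last step uses (2) and the Cauchy–Schwarz inequality.

By Markov's inequality, some $T$ has both $|T|\le9\epsilon^{-2}\sqrt{kn}$ and $\operatorname{dist}(u,V_T)\le\epsilon$. The projection of $u$ onto $V_T$ makes angle at most $\pi\epsilon/2$ with $u$. It defines a classifier on the features in $T$ with error at most $\Gamma(a_*)+\epsilon/2$. Now apply (7). $\square$

## Appendix D: Proofs of Theorems 4.3 and 4.4

We first analyze $L_2$ regularization. The key point is that nearly orthogonal examples receive nearly equal coefficients. Frei et al. (2023) used a similar property of maximum margin classifiers.

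**Lemma D.1:** *For each $0<\epsilon<1/4$ there is a $K=K(\epsilon)\ge2$ with the following property. Suppose that, in some orthonormal basis, $x=(\sqrt\lambda\,t,\ \xi,\ 0)$ with $(t,\xi)\sim\mathcal N(0,I_d)$, and that $y=\operatorname{sign}(t)$. If*
$$K\sqrt{d/m}\ \le\ \lambda\ \le\ d/(Km),\tag{12}$$
*then statement (i) of Theorem 4.3 holds.*

**Proof.** Let $\tau\in\mathbb R^m$ have entries $|t^{(i)}|$, and let $\Xi$ be the standard Gaussian matrix with rows $y^{(i)}\xi^{(i)}$. Note that (12) implies $\sqrt{m/d}\le K^{-2}$. For a suitable $A=A(\epsilon)\ge1$, with probability at least $1-\epsilon$,
$$\sum_i\tau_i\ge m/A,\qquad|\tau|^2\le Am,\qquad\|\Xi\Xi^T-dI\|\le A\sqrt{md}.$$
The first bound follows from Markov's inequality applied to the number of $\tau_i$ below $2/A$. The second is Markov's inequality, and the third is the standard singular value bound.

Write the Gram matrix of the vectors $y^{(i)}x^{(i)}$ as $\lambda\tau\tau^T+\Xi\Xi^T=d(I+E)$. Then $\|E\|\le2A/K$. We choose $K$ large enough that this is at most $1/(4A^{3/2})$.

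Fix any $\alpha>0$. Stationarity gives $\theta=\sum_i\omega_iy^{(i)}x^{(i)}$, with
$$\omega_i=F\bigl(\omega_i+(E\omega)_i\bigr),\qquad F(s)=\frac1{2\alpha(1+e^{ds})}.$$
Let $\bar\omega>0$ be the fixed point of $F$. Since $F$ is decreasing,
$$(\omega_i-\bar\omega)\bigl(\omega_i-\bar\omega+(E\omega)_i\bigr)\le0.$$
Hence $|\omega_i-\bar\omega|\le|(E\omega)_i|$ for each $i$, and $|\omega-\bar\omega\mathbf 1|\le\|E\|\,|\omega|$. It follows that $|\omega|\le2\bar\omega\sqrt m$, and that
$$\omega^T\tau\ \ge\ \bar\omega m/A-2\|E\|\,\bar\omega m\sqrt A\ \ge\ \bar\omega m/(2A).$$

The score on a test point is $\lambda(\omega^T\tau)\,t+(\Xi^T\omega)^T\xi$, and $|\Xi^T\omega|\le\sqrt{2d}\,|\omega|$. The tangent of its whitened angle with the target is therefore at most $6A\sqrt{d/m}/\lambda\le6A/K$. Taking $K\ge6A/\epsilon$ gives error at most $\epsilon$. The event used does not depend on $\alpha$. $\square$

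**Proof of Theorem 4.3.** Let $d=\lfloor(mn^2/K^2)^{1/3}\rfloor$. For a unit vector $u\in\mathbb R^d$, draw $g\sim\mathcal N(0,I_d)$, put $t=u^Tg$, and set
$$x=\Bigl(g,\ \underbrace{t/\sqrt d,\ \dots,\ t/\sqrt d}_{n-d\text{ copies}}\Bigr),\qquad y=\operatorname{sign}(t).$$
We have the orthogonal decomposition $x=t\,(u,\mathbf 1/\sqrt d)+(g-tu,0)$. So this problem has the form in Lemma D.1, with $\lambda=1+(n-d)/d=n/d$. The left inequality in (12) holds by the choice of $d$. The right one reads $d^2\ge Kmn$, and holds when $m\le c_\epsilon n$. This proves (i) for every $u$.

For (ii), draw $u$ uniformly from the sphere. Almost surely $\|u/\sqrt d\|_1<1$. Applying hull invariance $n-d$ times, we may assume that $L$ sees only the first $d$ features.

Write $u=u_\parallel+u_\perp$, where $u_\parallel$ is the projection onto the span of the $M$ training vectors $g^{(i)}$. Negating $u_\perp$ preserves the joint distribution of $u$ and these vectors, and it preserves the training labels. It changes the test label whenever $|u_\perp^Tg|>|u_\parallel^Tg|$. That event has conditional probability
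$$1-\tfrac2\pi\arcsin|u_\parallel|\ \ge\ 1-|u_\parallel|.$$
Since $\mathrm E|u_\parallel|\le\sqrt{M/d}$, the error averaged over $u$ is at least $\frac12-\frac12\sqrt{M/d}$. For small $c_\epsilon$ we have $M\le\epsilon^2d$, so some $u$ satisfies (ii). $\square$

**Proof of Theorem 4.4.** Take
$$\lambda=K\sqrt{n/m},\qquad\Sigma=I+(\lambda-1)\mathbf 1\mathbf 1^T/n,\qquad y=\operatorname{sign}(\mathbf 1^Tx).$$
When $m\le n/K^4$, Lemma D.1 applies with $d=n$, which proves (i).

Here $f=\mathbf 1/\sqrt n$, and each feature has covariance $\sqrt{\lambda/n}$ with $f^Tz$. For a set $T$ of features, let $V_T$ be as in Appendix C. Since $\Sigma_{TT}\succeq I$, the projection of $f$ onto $V_T$ has squared length
$$\frac\lambda n\,\mathbf 1^T\Sigma_{TT}^{-1}\mathbf 1\ \le\ \frac{\lambda|T|}n\ =\ \frac{K|T|}{\sqrt{mn}}.$$
This is at most $\epsilon^2$ when $|T|\le\epsilon^2\sqrt{mn}/K$. By (G1) and (G2), every classifier that depends only on these features has error at least $1/2-\epsilon$. $\square$
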